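# The Query Complexity of Learning Simple Deterministic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the number of queries needed to learn a simple deterministic language depends on the length $\ell$ of the longest counterexample. Let $n$ be the number of nonterminals of a minimal grammar for the language. If the teacher answers questions about nonterminals, then $\mathrm{poly}(n)\log\ell$ queries suffice. We show that a learner that has to invent its nonterminals needs exponentially more. With membership and equivalence queries, and with context-free conjectures having $\mathrm{poly}(n)$ productions, the optimal exponent of $\ell$ is exactly 2. That is, $\mathrm{poly}(n)\ell^2$ queries suffice, and $\mathrm{poly}(n)\ell^{\kappa}$ queries do not suffice for any $\kappa<2$. Neither statement restricts computation time. With conjectures of any size polynomial in $n$ and $\ell$, and hence for every polynomial time learner of grammars, the exponent is at least 1.

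**Keywords.** Language learning, Query complexity, Simple deterministic languages, Generating nonterminals, Lower bounds.

## 1. Introduction

We study how many queries it costs to invent the nonterminals of a simple deterministic grammar (SDG). Let $n$ be the number of nonterminals of a minimal SDG for the target, and let $\ell$ be the length of the longest counterexample. The shortest string of a simple deterministic language (SDL) can have length exponential in $n$. Hence a bound polynomial in $\ell$ and a bound polynomial in $\log\ell$ can be very far apart, even with a helpful teacher.

Angluin (1987a) learns context-free grammars from a teacher who supplies the nonterminals and answers membership queries about each of them. Every counterexample removes one production, which the divide-and-query diagnosis of Shapiro (1983) locates with $O(\log \ell)$ queries. For SDGs over a fixed alphabet this gives $O(n^3\log\ell)$ queries. Ishizaka (1990) shows that SDLs remain learnable in polynomial time when the nonterminals are hidden. His analysis, however, allows $O(n^3\ell^6)$ counterexamples and $\ell^2$ membership queries for each. He remarks on the high degree, and asks how efficiency is related to the power of the teacher.

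Our question is whether any power of $\ell$ has to appear in the number of queries. For finite automata, whose states are also hidden, it does not. Rivest and Schapire (1993) reduce the linear dependence in Angluin's (1987b) algorithm to $\log\ell$, and Chase and Freitag (2020) obtain a query bound independent of $\ell$.

For SDLs the answer is different. If the conjectures have $\mathrm{poly}(n)$ productions, then the best possible exponent of $\ell$ is 2. The reason is roughly this. To move a constituent from one example into another, the learner must guess where a constituent ends in each of the two examples, and a small SDG can keep two such numbers secret. If the conjectures may have size polynomial in $\ell$ as well, then one number can still be kept secret. In particular, every polynomial time learner makes $2^{\Omega(\sqrt n)}$ queries on some targets, in runs where $\log \ell=O(n)$.

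The lower bounds known for finite automata are polynomial in the size of the target (see Kruger, Garhewal & Vaandrager, 2023). Angluin and Kharitonov (1995) give cryptographic lower bounds for general context-free grammars, but these do not apply to a class that is learnable in polynomial time. De la Higuera (1997) shows that characteristic samples for SDGs cannot have polynomial total length. That obstacle concerns the length of the strings, whereas we charge one unit for a query of any length. Tajima, Tomita and Wakatsuki (2000) develop Ishizaka's method for a learner that is also given a representative sample. We know of no earlier superpolynomial lower bound, in terms of $n$ and $\log\ell$, on the number of membership and equivalence queries for SDLs.

Both of our bounds use the general connection between queries and certificates due to Hegedüs (1995) and to Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins (1996). Our contribution is to determine how large the certificates for SDLs are.

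## 2. Preliminaries

### 2.1. Strings and languages

Let $\Sigma$ be a fixed alphabet. The empty string is denoted $\epsilon$, and $\Sigma^{\le \ell}$ is the set of strings of length at most $\ell$. The *derivative* of a language $X$ by a string $r$ is $r^{-1}X=\{w\mid rw\in X\}$. Two languages *agree on* a set $W$ if they contain the same strings of $W$. A grammar agrees with a language on $W$ if the language it generates does.

### 2.2. SDG and SDL

An *SDG* is a context-free grammar (CFG) whose productions have the form $A\to a\alpha$, with $a\in\Sigma$ and $\alpha$ a string of nonterminals, and which has at most one production for each pair $(A,a)$. An *SDL* is the language of an SDG. An SDG is in *2-standard form* if always $|\alpha|\le2$. We write $L(\alpha)$ for the set of terminal strings derived from $\alpha$. All derivations are left-most.

Let $\mathcal G_n$ be the set of SDGs in 2-standard form on $n$ fixed nonterminals with a fixed start symbol $S$. Useless nonterminals are allowed, so $|\mathcal G_n|=(n^2+n+2)^{n|\Sigma|}$. The following facts are standard (Korenjak & Hopcroft, 1966).

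**Proposition 1.** Every SDL is generated by a member of some $\mathcal G_n$. In an SDG $G$, every $L(\alpha)$ is prefix-free. If $r$ is a prefix of a string of $L(G)$, then there is a unique string $\alpha$ of nonterminals with $S\Rightarrow^*r\alpha$, and $r^{-1}L(G)=L(\alpha)$.

We also need two routine constructions.

**Proposition 2.**

1. An SDG with $k$ nonterminals and right-hand sides of bounded length has an equivalent SDG in 2-standard form with $O(k)$ nonterminals.
2. For $k,D\ge1$, each of the languages $\{0^k\}$ and $\{(0^D1)^k\}$ has an SDG with right-hand sides of length at most 5. The numbers of nonterminals are $O(\log 2k)$ and $O(\log 2kD)$, respectively.

*Proof.* For 1, take a nonterminal $[\gamma]$ for $\gamma=S$ and for each nonempty string $\gamma$ of nonterminals occurring in a right-hand side. For $A\to a\alpha$, use $[A\gamma]\to a[\alpha][\gamma]$, omitting $[\epsilon]$.

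For 2, put $k'=\lfloor (k-1)/2\rfloor$ and $k''=\lceil (k-1)/2\rceil$, and use recursively
$$N_k\to0N_{k'}N_{k''},\qquad I\to1,\qquad B_k\to0N_{D-1}IB_{k'}B_{k''},$$
omitting $N_0$ and $B_0$. At most two consecutive indices occur at each depth of either recursion. ∎

### 2.3. Types of queries

Let $L$ be the target SDL, and let $n$ be least such that a member of $\mathcal G_n$ generates $L$. A *membership query* asks whether a string is in $L$. An *equivalence query* conjectures a CFG $H$. The reply is *yes* if $L(H)=L$, and otherwise an arbitrary string on which $H$ and $L$ disagree. The conjecture may be any CFG, so these queries include Ishizaka's extended equivalence queries. A *learner* is a deterministic algorithm that, for every SDL and every teacher, eventually receives *yes* to an equivalence query, and halts only then.

As in (Ishizaka, 1990), resource bounds must hold at every point of a run. Here $\ell$ is the length of the longest counterexample received so far, or 1 if there is none. For real $\kappa,\delta\ge0$, a learner is *$(\kappa,\delta)$-bounded* if, for some nondecreasing polynomial $p$, at every point

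1. it has made at most $p(n)\ell^\kappa$ queries, and
2. each of its conjectures has had at most $p(n)\ell^\delta$ productions.

Every polynomial time learner is $(\kappa,\delta)$-bounded for some $\kappa$ and $\delta$. Ishizaka's is $(8,6)$-bounded.

## 3. The lower bounds

In this section $\Sigma=\{a,b,0,1\}$. The first main result is as follows.

**Theorem 3.** If there is a $(\kappa,\delta)$-bounded learner for the SDLs, then $\kappa\ge\max\{1,\,2-2\delta\}$.

The theorem has no unproved hypothesis, and it allows the learner unlimited computation. For polynomial time learners, the bound $\kappa \ge 1$ survives any change in the form of the conjectures, under a standard assumption.¹

**Theorem 4.** Suppose that there are pseudorandom functions computed by branching programs of polynomial size. Let conjectures be taken from any class of representations whose membership problem is decidable in polynomial time. Then, for $\kappa<1$, no polynomial time learner for the SDLs makes at most $\mathrm{poly}(n)\ell^\kappa$ queries.

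### 3.1. An outline of the argument

The teacher answers according to a language $F$ that has no small grammar. This is legitimate for as long as some small SDG agrees with all the answers.

A random language $L$ is *$\eta$-close to $F$* if always $F\subseteq L$, and $\Pr[w\in L]\le\eta$ for each $w\notin F$. By the union bound:

> $(*)$ For any set of fewer than $1/\eta$ strings, some value of $L$ agrees with $F$ on that set.

For $m\ge1$ and $T\in\{0,1\}^*$, define
$$F(m,T)=\{xxT\mid x\in\{a,b\}^m\},\qquad \ell_0=2m+|T|.$$
Exponential lower bounds on grammars for the strings $xx$ are known (Filmus, 2011). We need a version that counts only productions, ignores long strings, and does not weaken as $T$ grows.

**Lemma 5.** A CFG that agrees with $F(m,T)$ on $\Sigma^{\le\ell_0}$ has at least $2^m/m$ productions.

*Proof.* Fix a derivation tree for each string of $F(m,T)$. The *trace* of a node is its yield with all 0s and 1s erased.

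We claim that two nodes with the same label, whose traces both have length at most $m$, have the same trace. Suppose not, and exchange their subtrees, using two copies of the tree if they lie in the same one. We obtain two generated strings of total length $2\ell_0$. In the trace of each, a factor of length at most $m$ of some $xx$ has been replaced by a different string. Either the trace no longer has length $2m$, or some letter has changed while the letter at distance $m$ from it has not. So neither string is in $F(m,T)$. One of them has length at most $\ell_0$, a contradiction.

In the tree for $xxT$, choose a lowest node whose trace is longer than $m$. By the claim, applied to its children, the production used at this node determines its trace. That trace and its starting position in $xx$, which is one of $1,\dots,m$, determine $x$. Hence $2^m$ is at most $m$ times the number of productions. ∎

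**Lemma 6.** Let $L$ be a random language, always generated by a member of $\mathcal G_{n_0}$, that is $\eta$-close to $F(m,T)$. Let a learner be $(\kappa,\delta)$-bounded with polynomial $p$. If $p(n_0)\ell_0^\delta<2^m/m$, then $p(n_0)\ell_0^\kappa\ge1/\eta-1$.

*Proof.* Answer each membership query according to $F(m,T)$. Answer each conjecture with a string of $\Sigma^{\le\ell_0}$ on which it disagrees with $F(m,T)$. Each answer concerns one string.

By $(*)$, while fewer than $1/\eta$ answers have been given, the dialogue is the beginning of a legitimate run on some value of $L$. Hence the learner makes another query. If this is a conjecture, it has fewer than $2^m/m$ productions, and the required string exists by Lemma 5. We obtain a legitimate run with at least $1/\eta-1$ queries and no counterexample longer than $\ell_0$. ∎

### 3.2. Hiding one number

An SDG cannot compare two strings, but it can push a linear hash of their difference onto its stack in unary. The hash then serves as an authentication tag, in the manner of Wegman and Carter (1981). We write $[a]=0$ and $[b]=1$.

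**Lemma 7.** Let $m,M\ge1$ and $t\ge2$, and let $R\subseteq\{a,b\}^*$ be accepted by a deterministic finite automaton with $k$ states. There is a random SDG in 2-standard form, with $O(tm(k+\log 2M))$ nonterminals, whose language is $(1/M)$-close to
$$\{x^t0^{tmM}\mid x\in\{a,b\}^m,\ x^t\in R\}.$$

*Proof.* For $1\le j<t$ and $1\le i\le m$, choose $K_{j,i}$ independently and uniformly from $\{1,\dots,M\}$. Put $K_{0,i}=K_{t,i}=0$. For $u=x_1\cdots x_t$, where $x_j=x_{j,1}\cdots x_{j,m}\in\{a,b\}^m$, let
$$f(u)=\sum_{j,i}\bigl(M+(K_{j,i}-K_{j-1,i})[x_{j,i}]\bigr)=tmM+\sum_{j<t}\sum_iK_{j,i}\bigl([x_{j,i}]-[x_{j+1,i}]\bigr).$$
Let $L=\{u0^{f(u)}\mid u\in R,\ |u|=tm\}$. If all $x_j$ are equal, then $f(u)=tmM$. Otherwise some $K_{j,i}$ has coefficient $\pm1$, so $f(u)$ takes any given value with probability at most $1/M$.

The grammar has a nonterminal for each state of the automaton and each position in $u$. On a letter, it produces the nonterminal for the next state and position, followed by $N_h$. Here $h\in[0,2M]$ is the letter's term in the first sum. At the last position there is no next nonterminal, and the production is present only if the state reached is accepting. Proposition 2 gives the size bound. ∎

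### 3.3. Hiding two numbers

We now make the tag periodic, and arrange that a false copy forces a defect in the period. To produce a new string of the language, the learner must guess the length of the tag and the place of a defect, or else the places of two defects.

**Lemma 8.** Let $m,M\ge1$, $D=2^m-1$, $Z=0^D1$ and $T=Z^{8mM+4m-1}$. There is a random SDG in 2-standard form, with $O(m(m+\log M))$ nonterminals, whose language is $(8m^2/M^2)$-close to $F(m,T)$.

*Proof.* Put $s=4m-1$. Choose $K_1,\dots,K_m,R_1,\dots,R_s$ independently and uniformly from $\{1,\dots,M\}$, and put $R_0=R_{s+1}=0$. Number the letters of $u\in\{a,b\}^{2m}$ from the right, so that $u=u_{2m}\cdots u_1$. Call $u$ a *square* if $u_t=u_{t+m}$ for all $t\le m$. For $1\le t\le m$, define
$$d_t=2^{t-1}[u_t],\qquad d_{t+m}=2^{t-1}(1-[u_{t+m}]),$$
$$h_{2t-1}=K_t[u_t],\qquad h_{2(t+m)-1}=-K_t[u_{t+m}].$$
Let $h_i=0$ for even $i$, and let
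$$g_i=2M+R_{i+1}-R_i+h_i\qquad(0\le i\le s).$$
Then $0\le g_i\le4M$. By the uniqueness of binary notation, $d_1+\dots+d_{2m}=D$ if and only if $u$ is a square.

The language $L$ consists of the strings
$$u\;Z^{g_0}\,0^{J_1}1\,Z^{g_1}\,0^{J_2}1\cdots0^{J_s}1\,Z^{g_s}\tag{1}$$
for which there are integers $p_1,\dots,p_{s-1}\ge0$, with $p_0=p_s=0$, such that
$$J_{2t-1}=p_{2t-2}+d_t+p_{2t-1}\quad(1\le t\le 2m),\qquad J_{2t}=p_{2t-1}+p_{2t}\quad(1\le t<2m).$$

*The grammar.* We use $N_k$, $I$ and $B_k$ from Proposition 2. The productions $C_g\to0C_gN_1$ and $C_g\to1B_g$ give $L(C_g)=\{0^p1Z^g0^p\mid p\ge0\}$. Thus the possible parts of (1) after $u$ are exactly the strings derived from
$$(B_{g_0}N_{d_1}C_{g_1})\,(C_{g_2}N_{d_2}C_{g_3})\cdots(C_{g_{s-1}}N_{d_{2m}}IB_{g_s}).$$
The $t$-th group depends on $u$ only through $u_t$. Call it $\sigma_t(u_t)$. Take the start symbol $U_{2m}$ and the productions $U_t\to cU_{t-1}\sigma_t(c)$ for $c\in\{a,b\}$, omitting $U_0$. This SDG generates $L$, and Proposition 2 gives the size bound.

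*The shape of the strings.* Divide the part of (1) after $u$ into *blocks* of the form $0^j1$. Call a block a *defect* if it differs from $Z$, and call the displayed block $0^{J_i}1$ the $i$-th *joint*. Every defect is a joint. The definitions give three facts.

- (i) $J_1-J_2+\dots+J_s=d_1+\dots+d_{2m}$. Since $s$ is odd, a non-square $u$ is followed by at least one defect, and a square $u$ is never followed by exactly one.
- (ii) The number of blocks is $s+8mM+\sum_{t\le m}K_t([u_t]-[u_{t+m}])$.
- (iii) The $i$-th joint is block number $R_i+i+2Mi+h_0+\dots+h_{i-1}$.

If $u$ is a square, take $p_{2t}=d_1+\dots+d_t$ and $p_{2t-1}=D-(d_1+\dots+d_t)$. These numbers are nonnegative, $p_s=0$, and every $J_i$ equals $D$. By (ii), $uT\in L$. Hence $F(m,T)\subseteq L$.

*The probability.* Fix $w\notin F(m,T)$ with $\Pr[w\in L]>0$, and write $w=uv$ with $|u|=2m$. The number of blocks of $v$ and the places of its defects are fixed.

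Suppose that $u$ is not a square. Then (ii) holds with probability at most $1/M$ over the choice of the $K_t$. By (i), $v$ has a defect. Given the $K_t$, its first defect is at a joint with probability at most $s/M$, by (iii). So $\Pr[w\in L]\le s/M^2$.

Suppose that $u$ is a square. Since $v\ne T$, (ii) shows that $v$ has a defect, and (i) shows that it has at least two. By (iii), the first two are at joints $i$ and $j$ with probability at most $1/M^2$, for each $i<j$. So $\Pr[w\in L]\le\binom s2/M^2$.

Both bounds are at most $8m^2/M^2$. ∎

### 3.4. Counting the queries

*Proof of Theorem 3.* Suppose that $\kappa<1$. Apply Lemma 7 with $t=2$, $R=\{a,b\}^*$ and $M=\lceil2^{m/(\delta+1)}\rceil$. Then $n_0=O(m^2)$ and $\ell_0=2m(M+1)$. For large $m$ we have both $p(n_0)\ell_0^\delta<2^m/m$ and $p(n_0)\ell_0^\kappa<M-1$. This contradicts Lemma 6.

Suppose that $\kappa<2-2\delta$. Choose $\theta$ with $\delta<\theta<1$ and $\kappa<2-2\theta$. Apply Lemma 8 with $M=\lceil2^{m(1-\theta)/\theta}\rceil$. Then $n_0=O(m^2)$ and $\ell_0=O(m2^{m/\theta})$. For large $m$,
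$$p(n_0)\ell_0^\delta\le \mathrm{poly}(m)\,2^{m\delta/\theta}<\frac{2^m}m,\qquad p(n_0)\ell_0^\kappa\le \mathrm{poly}(m)\,2^{m\kappa/\theta}<\frac{M^2}{8m^2}-1.$$
This again contradicts Lemma 6. ∎

For any $(\kappa,\delta)$-bounded learner, the first choice of parameters gives a run with at least $M-1=2^{\Omega(\sqrt{n_0})}$ queries and $\log\ell_0=O(m)$. This is the separation stated in the introduction.

*Proof of Theorem 4.* Suppose that there is such a learner. Let the pseudorandom functions $g:\{a,b\}^m\to\{0,1\}$ have branching programs of size $t=\mathrm{poly}(m)$. An automaton with $\mathrm{poly}(m)$ states can compute $g(x)$ from $x^t$, by making one step of the program on each copy of $x$. This repetition is due to Pitt and Warmuth (1990). For $M\le2^m$, Lemma 7 gives a random SDG with $n_0=\mathrm{poly}(m)$ nonterminals whose language is $(1/M)$-close to
$$F_g=\{x^t0^{tmM}\mid g(x)=1\}.$$
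Let $q$ be the learner's query bound for $n_0$ and $\ell_0=tm(M+1)$. Since $\kappa<1$, we can take $M=m^c$ with a constant $c$ such that $q<M$ for large $m$.

Given an oracle for a function $g$, run the learner and answer its membership queries according to $F_g$. Test each conjecture on $x^t0^{tmM}$ for $m$ random strings $x$. If it disagrees with $F_g$ on one of them, return that string. Otherwise accept. Reject if the learner exceeds its query bound or time bound for $n_0$ and $\ell_0$, or halts. This test takes polynomial time.

If $g$ is from the pseudorandom family, then by $(*)$ the dialogue is legitimate for some value of the random SDG. So the test cannot reject, and it accepts. If $g$ is a random function, then each conjecture passes with probability at most $\mathrm{poly}(m)/2^m$. This contradicts pseudorandomness. ∎

## 4. The learning algorithm

Let $\Sigma$ be any alphabet. The second main result shows that Theorem 3 is sharp for $\delta=0$.

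**Theorem 9.** There is a $(2,0)$-bounded learner for the SDLs. It makes $O(|\Sigma|n^8\ell^2\log 2n)$ membership queries and $O(|\Sigma|n^2\log 2n+\log\ell)$ equivalence queries. Each conjecture is an SDG with at most $n+1$ nonterminals and right-hand sides of length at most $2\ell$.

Note that the theorem bounds only the number of queries. The algorithm uses exhaustive search between queries, and its conjectures need not be in 2-standard form.²

### 4.1. An outline of the algorithm

For integers $n,\ell\ge1$, put
$$\Lambda=n(n+1)\ell,\qquad q(n,\ell)=6(n+1)^2(\Lambda+1)^2.$$
The algorithm rests on the following lemma.

**Lemma 10.** Let $F$ be any language such that, on every set of at most $q(n,\ell)$ strings, some member of $\mathcal G_n$ agrees with $F$. Then some SDG, with at most $n+1$ nonterminals and right-hand sides of length at most $\ell$, agrees with $F$ on $\Sigma^{\le\ell}$.

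Given this lemma, we can use the majority strategy of Hegedüs (1995) and Hellerstein et al. (1996).

**The Learning Algorithm**

```
Given:  A teacher for L and the alphabet Σ.
Output: An SDG H such that L(H) = L.
Procedure:
  k := 1.  b := 1.
  repeat
    V := the members of 𝒢_k that agree with all labelled strings so far.
    F := the strings generated by more than half of the members of V.
    If V is empty, then k := k + 1.
    Else if some SDG H, with at most k + 1 nonterminals and right-hand
        sides of length at most b, agrees with F up to length b, then
      make an equivalence query with H.
      If the reply is a counterexample w with |w| > b, then b := 2|w|.
    Else
      find a set W of at most q(k, b) strings on which no member
        of 𝒢_k agrees with F.
      Make a membership query with each string of W.
  until an equivalence query is answered yes.
  Output H.
```

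The next three subsections prepare the proof of Lemma 10. The nonterminals of the required grammar will be prime factors of derivatives.

### 4.2. Factoring prefix codes

A *code* is a nonempty prefix-free language, possibly $\{\epsilon\}$. Its *norm* $\|X\|$ is the length of its shortest strings. A product of codes is a code, and $\|XY\|=\|X\|+\|Y\|$. If $u$ is a prefix of a string of $X$, then $u^{-1}(XY)=(u^{-1}X)Y$.

Unique factorization of codes is a classical tool for SDGs (see Bastien, Czyzowicz, Fraczak & Rytter, 2006). Hirshfeld, Jerrum and Moller (1996) decide equivalence by refining approximate factorizations. We use an approximation based on length. For an integer *level* $\lambda\ge0$, write $X\equiv_\lambda Y$ if $\|X\|=\|Y\|$ and the two codes agree on all strings of length at most $\|X\|+\lambda$.

**Lemma 11.** For codes, the following hold.

1. If $X\equiv_\lambda X'$ and $Y\equiv_\lambda Y'$, then $XY\equiv_\lambda X'Y'$.
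2. Suppose that $X\equiv_\lambda Y$, $u^{-1}X\ne\emptyset$, and $e=|u|+\|u^{-1}X\|-\|X\|\le\lambda$. Then $u^{-1}Y\ne\emptyset$ and $u^{-1}X\equiv_{\lambda-e}u^{-1}Y$.
3. If $XY\equiv_\lambda X'Y'$ and $\|X\|\le\|X'\|$, then $X'\equiv_\lambda XU$ and $Y\equiv_\lambda UY'$ for some code $U$. In particular, if $\|X\|=\|X'\|$, then $X\equiv_\lambda X'$ and $Y\equiv_\lambda Y'$.

*Proof.* If $x\in X$, $y\in Y$ and $|xy|\le\|XY\|+\lambda$, then $|x|\le\|X\|+\lambda$ and $|y|\le\|Y\|+\lambda$. This gives 1. In 2, the derivatives agree up to length $\|X\|+\lambda-|u|=\|u^{-1}X\|+\lambda-e$.

For 3, take shortest strings $x\in X$ and $y\in Y$. Then $xy$ is a shortest string of $X'Y'$, so $x$ is a prefix of a shortest string of $X'$. Put $U=x^{-1}X'$, so that $\|XU\|=\|X'\|$. By 2, $Y\equiv_\lambda UY'$. Hence $XUY'\equiv_\lambda X'Y'$.

Suppose that $XU\not\equiv_\lambda X'$, and let $w$ be a shortest string belonging to exactly one of these two codes. Let $y'$ be a shortest string of $Y'$. Then $wy'$ lies in both $XUY'$ and $X'Y'$. So $wy'=w'y''$, where $y''\in Y'$ and $w'$ is in the code that does not contain $w$. Since $|y''|\ge|y'|$, the string $w'$ is a proper prefix of $w$. By the choice of $w$, it belongs to both codes. This contradicts prefix-freeness. ∎

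A *$\lambda$-prime* is a class of $\equiv_\lambda$ of positive norm that is not a product of two classes of positive norm. By part 3 and induction on the norm, each class is the product of a unique sequence of $\lambda$-primes. When a prime is used as a language, we mean a fixed representative of it.

### 4.3. Comparing derivatives

From here until the end of the proof of Lemma 10, fix $F$, $n$ and $\ell$ satisfying its hypothesis. If $F$ has no string of length at most $\ell$, then a grammar without productions proves the lemma. So assume that it has one. The hypothesis, applied to sets of one or two strings, shows that $F$ is a code and $\epsilon\notin F$.

For a prefix $r$ of a string of $F$, put
$$\nu(r)=\|r^{-1}F\|,\qquad c(r)=|r|+\nu(r).$$
Thus $c(r)$ is the length of a shortest string of $F$ beginning with $r$. It does not decrease when $r$ is extended.

The following lemma is the source of the exponent 2. The sets $Y_{i,k}$ in its proof are the models that Ishizaka (1990, Lemma 8) assigns to triples $(r,s,t)$.

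**Lemma 12.** Let $r_0,\dots,r_n$ be prefixes of strings of $F$, with $\nu(r_i)>0$ and $c(r_i)\le\Lambda$. There are indices $i<j$ and a code $Y$ of positive norm with the following properties.

1. $r_i^{-1}F\equiv_\Lambda YX$ and $r_j^{-1}F\equiv_\Lambda YX'$ for some codes $X$ and $X'$.
2. If $r_j=r_iu$ and $\nu(r_j)<\nu(r_i)$, then $\nu(r_iu')\le\nu(r_i)-\|Y\|$ for some prefix $u'$ of $u$.

*Proof.* Choose a shortest string $z_i$ of each $r_i^{-1}F$. For $1\le k\le|z_i|$, write $z_i=st$ with $|s|=k$, and define
$$Y_{i,k}=\{x\mid r_ixt\in F,\text{ and }r_ix't\notin F\text{ for each proper prefix }x'\text{ of }x\},$$
$$X_{i,k}=(r_is)^{-1}F.$$
Since $z_i$ is shortest, these are codes of norms $k$ and $|z_i|-k$. Consider the statements
$$r_i^{-1}F\equiv_\Lambda Y_{i,k}X_{i,k},\qquad\qquad Y_{i,k}\equiv_\Lambda Y_{j,k}\quad(i<j).\tag{2}$$
There are at most $(n+1)^2\Lambda$ of them. In each, the two sides have the same norm, which is at most $\Lambda$. So a false statement has a witness: a string of length at most $2\Lambda$ that belongs to exactly one side. That it does so is determined by the membership in $F$ of at most $4\Lambda+3$ strings.

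Put these strings into a set $W$, for one witness of each false statement. For all $i$ and $j$, including $i=j$, also put into $W$ all strings of the forms
$$(\text{prefix of }r_iz_i)(\text{suffix of }z_j),\qquad r_i\,(\text{prefix of }z_j)(\text{suffix of }z_i).$$
Then $|W|\le q(n,\ell)$, so some $G\in\mathcal G_n$ agrees with $F$ on $W$.

Since $r_iz_i\in L(G)$ and $z_i\ne\epsilon$, we have $S\Rightarrow^*r_iA_i\alpha_i$ and $z_i=s_it_i$, with $s_i\in L(A_i)$ and $t_i\in L(\alpha_i)$. Choose $i<j$ with $A_i=A_j=A$. The string $r_is_jt_i$ is in $L(G)\cap W$, and hence in $F$. So $|s_j|\ge|s_i|$. By symmetry, the two lengths have a common value $k$.

No proper suffix $t'$ of $t_i$ is in $L(\alpha_i)$, for otherwise $r_is_it'$ would be in $L(G)\cap W$, and hence in $F$. Therefore $r_ixt_i\in L(G)$ implies that some prefix of $x$ is in $L(A)$. Conversely, $x\in L(A)$ implies $r_ixt_i\in L(G)$. It follows that, when $F$ is replaced by $L(G)$ in the definitions, the sets $Y_{i,k}$, $X_{i,k}$ and $r_i^{-1}F$ become $L(A)$, $L(\alpha_i)$ and $L(A)L(\alpha_i)$. The same holds for $j$.

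Thus, in each of the three statements (2) for these $i$, $j$ and $k$, the replacement makes the two sides equal. If one of the statements were false, its witness would still separate the two sides after the replacement, because $G$ agrees with $F$ on $W$. So all three are true, and $Y=Y_{i,k}$ satisfies 1.

For 2, suppose first that some prefix $u'$ of $u$ is in $L(A)$. Then $r_iu't_i\in L(G)\cap W$, so $\nu(r_iu')\le|t_i|=\nu(r_i)-k$, as required. Otherwise $A\Rightarrow^*u\gamma$ with $\gamma\ne\epsilon$, and $A\alpha_j=\gamma\alpha_i$. Then $\alpha_i$ is a suffix of $\alpha_j$, so some suffix $t'$ of $t_j$ is in $L(\alpha_i)$. Since $r_is_it'\in L(G)\cap W$, we get $|t_j|\ge|t'|\ge|t_i|$. This contradicts $\nu(r_j)<\nu(r_i)$. ∎

### 4.4. Choosing the nonterminals

Lemma 12 will bound the number of primes at each level. A derivative lowers the level, however, whereas a grammar needs a single set of nonterminals. We therefore look for a range of levels over which the relevant factorizations do not change. First we remove the steps that lower the level too much.

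Let $X$ be a code, and let $ua$ be a prefix of one of its strings, with $a\in\Sigma$. The *excess* of this step is $1+\|(ua)^{-1}X\|-\|u^{-1}X\|$, a nonnegative number. Let $X^\circ$ be the set of strings of $X$ all of whose steps have excess at most $\ell$.

**Lemma 13.** For codes $X$ and $Y$, the following hold.

1. $X^\circ\equiv_\ell X$.
2. $(XY)^\circ=X^\circ Y^\circ$.
3. $u^{-1}(X^\circ)=(u^{-1}X)^\circ$ for every prefix $u$ of a string of $X^\circ$.
4. If $X\equiv_\lambda Y$, then $X^\circ\equiv_\lambda Y^\circ$.

*Proof.* The excesses along $w\in X$ add up to $|w|-\|X\|$, which gives 1. The excesses along $xy$ in $XY$ are those along $x$ in $X$, followed by those along $y$ in $Y$. This gives 2. The excesses after $u$ in $X$ are those in $u^{-1}X$, which gives 3. For 4, Lemma 11(2) shows that a string of $X$ of length at most $\|X\|+\lambda$ has the same excesses in $X$ and in $Y$. ∎

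Put $E=F^\circ$ and $E_r=r^{-1}E$. Then $E$ agrees with $F$ on $\Sigma^{\le\ell}$. A *node* is a prefix $r$ of a string of $E$ with $c(r)\le\Lambda$. For a node, $\|E_r\|=\nu(r)$. If $E_{ra}\neq\emptyset$ for a letter $a$, then that step has excess $c(ra)-c(r)\le\ell$.

Lemma 11(2), with $e=0$, gives the following fact.

> $(\dagger)$ If $r$ is a node, $E_r\equiv_\lambda YX$, and $s$ is a shortest string of $Y$, then $rs$ is a node, $c(rs)=c(r)$, and $E_{rs}\equiv_\lambda X$.

For a node $r$ with $\nu(r)>0$, let $P_\lambda(r)$ be the first $\lambda$-prime factor of $E_r$. Let $\Pi_\lambda$ be the set of all these primes. By $(\dagger)$, every $\lambda$-prime factor of such an $E_r$ is in $\Pi_\lambda$.

**Lemma 14.** There is a level $\mu$, with $(n+1)\ell\le\mu\le\Lambda$ and $|\Pi_\mu|\le n$, such that the following holds whenever $\mu-(n+1)\ell\le\lambda\le\mu$. Two sequences over $\Pi_\mu$ whose products are related by $\equiv_\lambda$ are equal. In particular, $E_r\equiv_\lambda E_{r'}$ implies $E_r\equiv_\mu E_{r'}$, for nodes $r$ and $r'$.

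*Proof.* By Lemmas 12(1) and 13, among any $n+1$ nodes of positive norm there are two whose derivatives have a common left factor $Y^\circ$ of positive norm at level $\Lambda$. These two have the same first $\lambda$-prime for every $\lambda\le\Lambda$. So $1\le|\Pi_\lambda|\le n$ for $\lambda\le\Lambda$.

For $\lambda\le\lambda'$, taking the first $\lambda$-prime factor maps $\Pi_{\lambda'}$ onto $\Pi_\lambda$. Thus $|\Pi_\lambda|$ is nondecreasing. It has the same value at two consecutive ones of the $n+1$ levels $0,(n+1)\ell,\dots,n(n+1)\ell$. Let $\mu$ be the larger of the two.

For $\lambda$ in the stated range, the map from $\Pi_\mu$ to $\Pi_\lambda$ is a bijection. Hence two nonempty sequences with equivalent products begin with the same element. Cancel it by Lemma 11(3), and use induction. ∎

Fix this $\mu$. An integer $h$ is a *$\lambda$-cut* of a node $r$ if $E_r\equiv_\lambda YX$ for some codes $Y$ and $X$ with $\|X\|=h$. By $(\dagger)$, we may take $X$ to be the derivative of $E$ by a node. A cut at one level is a cut at every lower level. The next lemma is a partial converse.

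**Lemma 15.** Let $r$ be a node with $c(r)\le\ell$. Every $(\mu-\ell)$-cut of $r$ is a $\mu$-cut of $r$.

*Proof.* Suppose not. Then some $h$ is a $\lambda^*$-cut of $r$ but not a $(\lambda^*+1)$-cut, where $\mu-\ell\le\lambda^*<\mu$. Consider the extensions $v$ of $r$ with $E_v\ne\emptyset$ and $c(v)\le c(r)+n\ell$. They are nodes. For each of them put
$$\lambda(v)=\lambda^*-(c(v)-c(r)),$$
so that $\mu-(n+1)\ell\le\lambda(v)<\mu$. Call $v$ *critical* if $h$ is a $\lambda(v)$-cut of $v$ but not a $(\lambda(v)+1)$-cut. Thus $r$ is critical. A critical node has $\nu(v)>h$, since $\nu(v)$ is a cut at every level. Call a critical node *tight* if
$$\|P_{\lambda(v)+1}(v)\|>\nu(v)-h.$$

*Step 1. Every critical node has a tight extension with the same value of $c$.*

Let $v$ be critical but not tight. Put $\lambda=\lambda(v)$ and $P=P_{\lambda+1}(v)$, and let $s$ be a shortest string of $P$. By $(\dagger)$, $c(vs)=c(v)$ and $E_v\equiv_{\lambda+1}PE_{vs}$. Since $\|P\|\le\nu(v)-h$, Lemma 11(3) shows that $h$ is a $\lambda$-cut of $vs$. It is not a $(\lambda+1)$-cut of $vs$, since it would then be one of $v$. So $vs$ is critical and has smaller norm. Repeating this, we reach a tight node. Along the way $\nu$ decreases at every letter, so it stays above $h$.

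*Step 2. If $v$ is critical and $c(v)\le c(r)+(n-1)\ell$, then $va$ is critical for some letter $a$.*

Write $E_v\equiv_{\lambda(v)}YX$, where $X$ is the derivative of $E$ by a node and $\|X\|=h$. Note that $\epsilon\notin Y$. Let $a$ range over the letters with $E_{va}\ne\emptyset$. Each $\lambda(va)$ is defined, and Lemma 11(2) gives
$$E_{va}\equiv_{\lambda(va)}(a^{-1}Y)X.$$
So $h$ is a $\lambda(va)$-cut of $va$. If no $va$ is critical, then $E_{va}\equiv_{\lambda(va)+1}Y_aX_a$ for each $a$, where $X_a$ is the derivative of $E$ by a node and $\|X_a\|=h$. By Lemma 11(3), $X_a\equiv_{\lambda(va)}X$. By Lemma 14, $X_a\equiv_\mu X$. Hence
$$E_{va}\equiv_{\lambda(va)+1}Y_aX.$$
Now $E_v=\bigcup_a aE_{va}$, and $1+\nu(va)+\lambda(va)=\nu(v)+\lambda(v)$ for every $a$. Therefore $E_v\equiv_{\lambda(v)+1}\bigl(\bigcup_a aY_a\bigr)X$. The union is a code, so $v$ is not critical. This contradiction proves Step 2.

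*Step 3. The contradiction.*

Alternating the two steps gives tight nodes $v_0,\dots,v_n$, each a proper prefix of the next, such that $\nu>h$ on the whole path from $v_0$ to $v_n$. Apply Lemma 12 to them, obtaining $i<j$ and $Y$. By Lemma 13, for $\lambda\le\Lambda$, both $P_\lambda(v_i)$ and $P_\lambda(v_j)$ are the first $\lambda$-prime factor of $Y^\circ$. Let $\pi(\lambda)$ be its norm. This function is nondecreasing, and $\pi(\lambda)\le\|Y\|$.

We claim that $\nu(v_j)<\nu(v_i)$. If $c(v_j)=c(v_i)$, this holds because $v_j$ is longer. Otherwise $\lambda(v_j)+1\le\lambda(v_i)$, and
$$\nu(v_j)-h<\pi(\lambda(v_j)+1)\le\pi(\lambda(v_i))\le\nu(v_i)-h.$$
The first inequality holds because $v_j$ is tight. The last holds because $h$ is a $\lambda(v_i)$-cut of $v_i$ and $h<\nu(v_i)$.

By Lemma 12(2), some $v$ on the path from $v_i$ to $v_j$ has $\nu(v)\le\nu(v_i)-\|Y\|$. Since $v_i$ is tight, $\|Y\|\ge\pi(\lambda(v_i)+1)>\nu(v_i)-h$. So $\nu(v)<h$, a contradiction. ∎

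### 4.5. Correctness and complexity

*Proof of Lemma 10.* For a node $r$, let $\varphi(r)\in\Pi_\mu^*$ be the sequence of $\mu$-prime factors of $E_r$. We construct a grammar $H$ with nonterminals $\Pi_\mu\cup\{S\}$.

Let $ra$ be a node with $a\in\Sigma$ and $c(ra)\le\ell$, and write $\varphi(r)=P\gamma$. By Lemma 11(2),
$$E_{ra}\equiv_{\mu-\ell}(a^{-1}P)\gamma.$$
By Lemma 15, $\|\gamma\|$ is a $\mu$-cut of $ra$. So $\varphi(ra)=\beta\gamma'$ with $\|\gamma'\|=\|\gamma\|$. Lemma 11(3) gives $\gamma'\equiv_{\mu-\ell}\gamma$ and $\beta\equiv_{\mu-\ell}a^{-1}P$. By Lemma 14, $\gamma'=\gamma$, and $\beta$ depends only on $P$ and $a$.

Give $H$ all the productions $P\to a\beta$ obtained in this way. Also give it $S\to a\varphi(a)$ for each letter $a$ that is a node with $c(a)\le\ell$. Then $H$ is an SDG with at most $n+1$ nonterminals. Each right-hand side has length at most $1+\nu(ra)\le\ell$.

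By induction on $|r|$, we have $S\Rightarrow^*r\varphi(r)$ for every nonempty node $r$ with $c(r)\le\ell$. If $w\in F$ and $|w|\le\ell$, then $w$ is such a node and $\varphi(w)$ is empty. So $w\in L(H)$.

Conversely, let $w\in L(H)$ and $|w|\le\ell$. Each production $P\to a\beta$ satisfies $1+\|\beta\|=1+\|a^{-1}P\|\ge\|P\|$. Hence every terminal string derived from a sequence $\gamma$ has length at least $\|\gamma\|$.

We show by induction that each nonempty prefix $r$ of $w$ is a node with $c(r)\le\ell$. For the first letter, this follows from the productions for $S$. Suppose that it holds for $r$, and let $a$ be the next letter. The derivation of $w$ contains a step $rP\gamma\Rightarrow ra\beta\gamma$, where $P\gamma=\varphi(r)$. Therefore $|ra|+\|\beta\gamma\|\le|w|\le\ell$. The code $a^{-1}(P\gamma)$ has norm $\|\beta\gamma\|$, so this step has excess at most $\ell\le\mu$ in $P\gamma$. By Lemma 11(2), $E_{ra}$ is nonempty and has the same norm. Thus $c(ra)\le\ell$.

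It follows that $S\Rightarrow^*w\varphi(w)$. Since $H$ is an SDG and $w\in L(H)$, the sequence $\varphi(w)$ is empty. So $w\in E\subseteq F$. ∎

*Proof of Theorem 9.* In each round, membership in $F$ is decidable and there are finitely many candidates $H$. If none of them agrees with $F$ on $\Sigma^{\le b}$, then the set $W$ exists by Lemma 10, and enumeration finds it. So every round can be carried out. A grammar for the target belongs to $\mathcal G_n$ and agrees with all answers, so always $k\le n$. Also $b\le2\ell$. This gives the bounds on the conjectures.

If an answer shows that $F$ is wrong on some string, then at least half of $V$ is removed. In a round of membership queries, either this happens, or all answers agree with $F$ and $V$ becomes empty. A counterexample of length at most $b$ is a string on which $F$ is wrong, because $H$ agrees with $F$ there. A longer counterexample more than doubles $b$.

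The number of rounds that halve or empty $V$ is at most
$$\sum_{k\le n}(1+\log_2|\mathcal G_k|)=O(|\Sigma|n^2\log 2n).$$
At any point, the number of rounds that have increased $b$ is at most $1+\log_2\ell$. A round of membership queries uses at most $q(n,2\ell)=O(n^6\ell^2)$ queries. These facts give the stated bounds at every point of the run.

It remains to exclude an infinite run. For this we specify the choice of $H$: among the suitable grammars, take the first in a fixed enumeration of all SDGs. In an infinite run, $k$ and $V$, and hence $F$, are eventually constant. From then on, every round is an equivalence query whose counterexample is labelled in agreement with every member of $V$, and $b$ grows without bound.

We therefore add one rule to the choice. Let $G_V$ be the first member of $V$. If $b\ge3$ and $G_V$ agrees with $F$ on $\Sigma^{\le b}$, conjecture $G_V$. If $b\geq 3$ and it does not, and $b$ was increased in the preceding round, begin the round with one membership query on a string where they disagree, and then start a new round.

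The members of $V$ are not unanimous on that string, so the added query removes at least one of them. A counterexample to $G_V$ also removes one. Thus $V$ cannot remain constant forever, and the run ends with *yes*. The grammar $G_V$ satisfies the bounds on the conjectures. The added rule costs at most one membership query for each increase of $b$, so the bounds on the queries are unchanged. ∎

## 5. Conclusion

We have measured the cost of inventing nonterminals for SDLs. With the nonterminals supplied, the number of queries is logarithmic in the length of the counterexamples. Without them, and with conjectures having polynomially many productions in $n$, the exponent of $\ell$ is exactly 2. Some power of $\ell$ is unavoidable for every polynomial time learner of grammars. Thus the dependence on $\ell$ in Ishizaka's algorithm cannot be removed by a better analysis of counterexamples, as it was for finite automata.

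Three questions remain. First, our learner is not efficient, and we do not know whether $\mathrm{poly}(n)\ell^2$ queries suffice in polynomial time. Second, if conjectures may have size polynomial in $\ell$, then the optimal exponent lies between 1 and 2, and we have not determined it. Third, if conjectures must be in 2-standard form with $\mathrm{poly}(n)$ nonterminals, then the lower bound of 2 applies, but our upper bound does not.

## Notes

1. The functions of Naor and Reingold (2004) are pseudorandom under the decisional Diffie–Hellman assumption. They are computable in $\mathrm{TC}^0$, and hence by branching programs of polynomial size. Some restriction on time or on the conjectures is necessary in any such lower bound, since a learner that may conjecture the majority language $F$ of Section 4.1 needs only $\mathrm{poly}(n)$ queries.
2. The construction in Proposition 2(1) converts them into SDGs in 2-standard form of size polynomial in $n$ and $\ell$. So the query bounds of Theorem 9 also hold in Ishizaka's exact protocol.

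## References

Angluin, D. (1987a). *Learning k-bounded context-free grammars* (Technical Report YALEU/DCS/RR-557). Yale University.

Angluin, D. (1987b). Learning regular sets from queries and counterexamples. *Information and Computation, 75*, 87–106.

Angluin, D. & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences, 50*, 336–355.

Bastien, C., Czyzowicz, J., Fraczak, W. & Rytter, W. (2006). Prime normal form and equivalence of simple grammars. *Theoretical Computer Science, 363*, 124–134.

Chase, H. & Freitag, J. (2020). Bounds in query learning. *Proceedings of the Thirty-Third Conference on Learning Theory*. arXiv:1904.10122.

de la Higuera, C. (1997). Characteristic sets for polynomial grammatical inference. *Machine Learning, 27*, 125–138.

Filmus, Y. (2011). Lower bounds for context-free grammars. *Information Processing Letters, 111*, 895–898.

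Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *Proceedings of the Eighth Annual Conference on Computational Learning Theory* (pp. 108–117).

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V. & Wilkins, D. (1996). How many queries are needed to learn? *Journal of the ACM, 43*, 840–862.

Hirshfeld, Y., Jerrum, M. & Moller, F. (1996). A polynomial algorithm for deciding bisimilarity of normed context-free processes. *Theoretical Computer Science, 158*, 143–159.

Ishizaka, H. (1990). Polynomial time learnability of simple deterministic languages. *Machine Learning, 5*, 151–164.

Korenjak, A.J. & Hopcroft, J.E. (1966). Simple deterministic languages. *Proceedings of the Seventh Annual Symposium on Switching and Automata Theory* (pp. 36–46).

Kruger, L., Garhewal, B. & Vaandrager, F. (2023). Lower bounds for active automata learning. *Proceedings of Machine Learning Research, 217*, 157–180.

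Naor, M. & Reingold, O. (2004). Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM, 51*, 231–262.

Pitt, L. & Warmuth, M.K. (1990). Prediction-preserving reducibility. *Journal of Computer and System Sciences, 41*, 430–467.

Rivest, R.L. & Schapire, R.E. (1993). Inference of finite automata using homing sequences. *Information and Computation, 103*, 299–347.

Shapiro, E.Y. (1983). *Algorithmic program debugging*. Cambridge, MA: MIT Press.

Tajima, Y., Tomita, E. & Wakatsuki, M. (2000). Polynomial time learnability of simple deterministic languages from MAT and a representative sample. *IEICE Transactions on Information and Systems, E83-D*, 757–765.

Wegman, M.N. & Carter, J.L. (1981). New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences, 22*, 265–279.
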